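# Phase transitions in the order of independence needed by Schott's statistic for heavy-tailed data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schott's statistic is the squared Frobenius norm of Pearson's sample correlation matrix. Its limit theory under heavy tails assumes that the $p$ coordinates of the population are mutually independent. We study how far this assumption can be weakened, for $n$ i.i.d. observations whose coordinates are $k$-wise independent and share a regularly varying law of index $\alpha>0$. When $n,p\to\infty$ at any relative rate, 6-wise independence gives the standardized statistic the same limit laws as mutual independence. Wherever the central limit theorem holds under mutual independence, we give necessary and sufficient conditions for orders 4 and 5 to guarantee it. In particular, if $p/n\to y\in(0,\infty)$, the least such order is 5 for $\alpha<2$, 4 for $2\le\alpha<3$, and 6 for $\alpha>3$. For polynomial growth within the range of the central limit theorem of Chen, Pan and Wang, order 2 never suffices. We also find the critical growth exponent for order 3, which is $5/6$ when $\alpha\le2$.

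**Keywords:** Central limit theorem, Heavy-tailed data, Invariance principle, $k$-wise independence, Schott's statistic

**Mathematics Subject Classification:** 62H10, 60F05

## 1. Introduction

Let $\mathbf Z_1,\dots,\mathbf Z_n\in\mathbb R^p$ be i.i.d. observations, and let $X_{it}$ be the $i$th coordinate of $\mathbf Z_t$. The observations are the rows of the data matrix. Its columns and their standardized versions are
$$
\mathbf X_i=(X_{i1},\dots,X_{in})^\top,\qquad 
\mathbf Y_i=\frac{\mathbf X_i-\bar X_i\mathbf 1}{\|\mathbf X_i-\bar X_i\mathbf 1\|}.
$$
Pearson's correlation matrix is $\mathbf R=(\mathbf Y_i^\top\mathbf Y_j)_{i,j\le p}$. To test whether the population correlation matrix is the identity, Schott (2005) used $\operatorname{tr}(\mathbf R^2)$, and proved its asymptotic normality for normal data with $p/n\to y\in(0,\infty)$. Put
$$
\bar T=\operatorname{tr}(\mathbf R^2)-p-\frac{p(p-1)}{n-1},\qquad 
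\widehat V=\frac2n\Big(\sum_{i,t}Y_{it}^4\Big)^2+\frac{4p^2}{n^2}.
$$
Chen, Pan and Wang (2026) extended the central limit theorem (CLT) to every tail index. For polynomial growth their result reads as follows.

**Theorem 1.1** (Theorem 2.6 of Chen, Pan and Wang, 2026). *Let the coordinates be i.i.d. and regularly varying with index $\alpha>0$. Let $p=n^{\gamma+o(1)}$ with $\gamma>\gamma_0(\alpha)$, where*
$$
\gamma_0(\alpha)=\begin{cases}1/2,&\alpha<2,\\ (\alpha-1)/2,&2\le\alpha\le3,\\ (5-\alpha)_+/2,&\alpha>3.\end{cases}
$$
*Then $\bar T/\widehat V^{1/2}\xrightarrow{d}N(0,1)$.*

Li, Pan, Xie and Zhou (2024) had identified the critical index 3 for linear spectral statistics. For symmetric laws and the uncentered statistic, Heiny, Hu and Seo (2026) removed the growth restriction for $\alpha>3$ and found non-Gaussian limits at the critical dimension. All of these results assume mutually independent coordinates. For non-normal data, this is much stronger than the hypothesis of zero correlation.

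A natural intermediate assumption is *$k$-wise independence*: every $k$ of the coordinates are independent. The exact formulas of Chen, Pan and Wang for the mean and variance of $\operatorname{tr}(\mathbf R^2)$ need only $k=2$ and $k=4$. Their martingale proof of the CLT uses all $p$ columns at once, and it is not evident that any fixed order is enough. For ordinary sums, none is (Pruss, 1998; Bradley and Pruss, 2009).

The positive results known to us concern light tails. Chen, Zhang and Zhong (2010) proved CLTs for covariance statistics when mixed moments up to order eight exist and factorize. For $\pm1$ matrices built from random words of a binary linear code, Xia and Xiong (2014) obtained the Marčenko–Pastur law from dual distance 5, which means 4-wise independence. The closest result is that of Chan and Xiong (2024). In the same model, with proportional dimensions, dual distance 7 gives a CLT for linear spectral statistics and dual distance 6 does not. Thus order six has already appeared for binary codes. These works do not cover heavy tails, where self-normalization cannot be ignored.

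Our proof of sufficiency replaces the observations one at a time by vectors with independent coordinates. This is Lindeberg's method, as in the invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010). The main work is to bound the replacement error using at most $k$ columns at a time. Our counterexamples use two mechanisms. In the first, one observation has an unusual number of extreme coordinates. In the second, two observations are strongly aligned.

The contributions are as follows.

1. For every $\alpha>0$ and every rate at which $n,p\to\infty$, 6-wise independence gives the same limit laws as mutual independence.
2. Whenever the CLT holds under mutual independence, we determine exactly when orders 4 and 5 guarantee it. The counterexamples have the prescribed marginal law.
3. In the range of Theorem 1.1, order 2 never guarantees the CLT, and we determine when order 3 does, except on one critical curve. Order 3 suffices in a region with $\alpha<7/3$, although it does not determine the variance of the statistic.

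We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\|\cdot\|_q$ for the $L^q$ norm. Positive constants $c,C$ do not depend on $n$ and may change between lines. The notation $x\asymp y$ means $cy\le x\le Cy$.

## 2. Main results

**Assumption 2.1.** The observations are i.i.d., and $p=p_n\to\infty$ as $n\to\infty$. Every coordinate has the law of a fixed variable $X$ with $P(|X|>x)=x^{-\alpha}l(x)$, where $\alpha>0$ and $l$ is slowly varying. The joint law of the coordinates may depend on $n$.

This assumption is in force throughout. If $X$ has finite variance, we take $EX=0$ and $EX^2=1$ without loss of generality.

If $X$ has atoms, a column can be constant. We then attach an independent standard normal variable $X'_{it}$ to each entry, and define $\mathbf Y_i$ as the limit of the standardized version of $\mathbf X_i+\varepsilon\mathbf X_i'$ as $\varepsilon\downarrow0$. This affects only constant columns. The auxiliary variable is treated as part of the entry.

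Define
$$
\beta_n=EY_{11}^4,\qquad \lambda=p\beta_n,\qquad 
\sigma^2=2n\lambda^2+\frac{4p^2}{n^2},\qquad 
\omega=\frac{2n\lambda^2}{\sigma^2},\qquad W=\frac{\bar T}{\sigma}.
$$
Choose $b_n\to\infty$ such that $nP(|X|>b_n)\to1$ if $\alpha<2$, and $b_n^2\sim nE(X^2;|X|\le b_n)$ if $\alpha\ge2$. Propositions A1.3 and A3.5 of Chen, Pan and Wang (2026) give, for $\alpha\le3$,
$$
\beta_n\sim c_\alpha P(|X|>b_n),\qquad 
c_\alpha=\begin{cases}1-\alpha/2,&\alpha<2,\\[2pt] \displaystyle\int_0^\infty\Big(\frac{x^2}{1+x^2}\Big)^2\alpha x^{-\alpha-1}dx,&2\le\alpha\le3.\end{cases}\tag{2.1}
$$
Thus, for $\alpha\le3$, the quantity $\lambda$ has the order of the expected number of coordinates of one observation that exceed $b_n$ in absolute value. Moreover,
$$
\lambda=p\,n^{-a/2+o(1)},\qquad a=\alpha\vee2.
$$
The share $\omega$ tends to 1 for $\alpha<3$. By Lemma A1.1(iii), it tends to 0 for $\alpha>3$.

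Let $E^\circ$ denote expectation when the coordinates are mutually independent. We call order $k$ *sufficient* if
$$
Ef(W)-E^\circ f(W)\to0
$$
for every bounded continuous $f$ and every sequence of $k$-wise independent populations with marginal $X$.

### 2.1 Orders four, five and six

Consider the conditions
$$
\omega\wedge\lambda\to0\quad\text{and}\quad(1-\omega)\wedge\frac pn\to0,\tag{C4}
$$
$$
\omega\wedge\frac{\lambda}{\sqrt n}\to0\quad\text{and}\quad(1-\omega)\wedge\frac pn\to0.\tag{C5}
$$

**Theorem 2.2.** *Under Assumption 2.1:*

*(i) Order 6 is always sufficient. Order 5 is sufficient under (C5), and order 4 under (C4).*

*(ii) If $k\in\{4,5\}$ and (C$k$) fails, there is a sequence of $k$-wise independent populations with marginal $X$ for which $W$ does not converge in law to $N(0,1)$.*

For $\alpha<3$, the conditions reduce to $\lambda\to0$ and $\lambda=o(\sqrt n)$, respectively. For $\alpha>3$, both reduce to $p=o(n)$.

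The fifth order helps under heavy tails because a count of extreme coordinates is nonnegative. An odd moment therefore controls its upper tail.

### 2.2 Orders two and three

Put
$$
\gamma_3(\alpha)=\min\Big\{\frac{a(11-3a)}{6(4-a)},\ 3-a\Big\}\quad(\alpha<3),\qquad \gamma_3(\alpha)=0\quad(\alpha\ge3).
$$

**Theorem 2.3.** *Suppose that Assumption 2.1 holds and $p=n^{\gamma+o(1)}$ with $\gamma>0$.*

*(i) If $\gamma<\gamma_3(\alpha)$, order 3 is sufficient.*

*(ii) If $\gamma>\max\{\gamma_0(\alpha),\gamma_3(\alpha)\}$, there is a sequence of 3-wise independent populations with marginal $X$ for which $W$ does not converge in law to $N(0,1)$.*

*(iii) If $\gamma>\gamma_0(\alpha)$, there is such a sequence of pairwise independent populations.*

We have $\gamma_3=5/6$ for $\alpha\le2$, and $\gamma_3<1$ always. The interval $(\gamma_0,\gamma_3)$ is nonempty exactly when $\alpha<7/3$. The theorem does not decide order 3 on the curve $\gamma=\gamma_3$.

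### 2.3 Estimated variance

**Proposition 2.4.** *Under pairwise independence,*
$$
E\big|\widehat V^{1/2}/\sigma-1\big|\le\omega^{1/2}\min\{2,(n\lambda)^{-1/2}\}.
$$

In the range of Theorem 1.1 this bound tends to zero, since $n\lambda\to\infty$ for $\alpha\le3$ and $\omega\to0$ for $\alpha>3$. In that range, Theorems 2.2 and 2.3 therefore apply equally to $\bar T/\widehat V^{1/2}$.

## 3. Application

### 3.1 The least order that calibrates the test

Let $k^*$ be the least $k\ge2$ such that $\bar T/\widehat V^{1/2}\xrightarrow{d}N(0,1)$ for all sequences of $k$-wise independent populations with marginal $X$. Combining Section 2 with Theorem 1.1 gives the following.

**Corollary 3.1.** *Suppose that Assumption 2.1 holds and $p=n^{\gamma+o(1)}$ with $\gamma>\gamma_0(\alpha)$. Then $k^*$ takes the values in the table.*

| | $k^*=3$ | $k^*=4$ | $k^*=5$ | $k^*=6$ |
|---|---|---|---|---|
| $\alpha\le2$ | $\gamma<\frac56$ | $\frac56<\gamma<1$ | $1<\gamma<\frac32$ | $\gamma>\frac32$ |
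| $2<\alpha<3$ | $\gamma<\gamma_3$ | $\gamma_3<\gamma<\frac\alpha2$ | $\frac\alpha2<\gamma<\frac{\alpha+1}2$ | $\gamma>\frac{\alpha+1}2$ |
| $\alpha>3$ | never | $\gamma<1$ | never | $\gamma>1$ |

*If $p/n\to y\in(0,\infty)$, then*
$$
k^*=\begin{cases}5,&0<\alpha<2,\\4,&2\le\alpha<3,\\6,&\alpha>3.\end{cases}
$$

For the last assertion, note that $\lambda\asymp1$ when $\alpha<2$, while $\lambda\to0$ when $\alpha\ge2$. At $\alpha=3$ the answer depends on $l$ through $\omega$, and can be read from (C4) and (C5).

### 3.2 Dependence that the test cannot detect

Let $U_0,\dots,U_5$ be independent and uniform on $[0,1)$, and let $F_X^{-1}$ be the quantile function of $X$. Consider the population with coordinates
$$
F_X^{-1}\big((U_0+iU_1+\dots+i^5U_5)\bmod1\big),\qquad i=1,\dots,p.
$$
A nonsingular integer matrix preserves Haar measure on the torus. Applied to Vandermonde matrices, this shows that the coordinates are 6-wise independent. The entire vector is a function of six numbers. Nevertheless, throughout the range of Theorem 1.1, Schott's test rejects mutual independence with probability tending only to its nominal level.

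# Appendix

Call a data matrix *admissible* if its rows are independent and each row has $k$-wise independent coordinates with marginal $X$. The rows need not have the same law. In an admissible matrix, any $k$ columns are independent and have i.i.d. entries. Hence every expectation involving at most $k$ columns equals its value under $E^\circ$.

We write $E_t$ for integration over row $t$, and put $\psi(x)=|x|\wedge x^2$.

## A1. Results for self-normalized variables

Consider one column $(X_1,\dots,X_n)$, with standardized version $\mathbf Y$. For fixed $t$, let $\mathbf V$ be the standardized version of the column with entry $t$ deleted, and set $V_t=0$. Define
$$
\varphi(x)=E(Y_1^2\mid X_1=x),\qquad \phi=\varphi-1/n.
$$

**Lemma A1.1.**

*(i) For $s\ne t$, we have $Y_s=\eta V_s-Y_t/(n-1)$, where $\eta=\{1-nY_t^2/(n-1)\}^{1/2}$. Also $\|\mathbf Y\mathbf Y^\top-\mathbf V\mathbf V^\top\|^2\le4Y_t^2$.*

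*(ii) The variable $h=Y_t^2+1/n$ satisfies $h\le1$ and $\|E_th\|_4\le C/n$.*

*(iii) If $E|X|^q<\infty$ for some $q\ge2$, then $E|Y_1|^q\le Cn^{-q/2}$ and $E|nY_1Y_2-X_1X_2|\to0$.*

*(iv) If $|x|\ge Cb_n/\sqrt n$, then $\varphi(x)\ge c\min(1,x^2/b_n^2)$. If $\alpha\ge2$, then $\varphi(x)-x^2/(x^2+b_n^2)\to0$ uniformly in $x$.*

*Proof.* (i) The vector $(Y_s)_{s\ne t}$ has mean $-Y_t/(n-1)$, and its centered version is a nonnegative multiple of $\mathbf V$. The identity $\|\mathbf Y\|=1$ determines the multiple $\eta$. The squared distance equals $2(1-\eta^2)$.

(ii) With $\mathbf x_s=(1,X_s)^\top$, the variable $h$ is the leverage $\mathbf x_t^\top(\sum_s\mathbf x_s\mathbf x_s^\top)^{-1}\mathbf x_t$. It is at most 1, and it increases when other observations are deleted. Split the other indices into four sets $I_j$ of nearly equal size, and let $h_j$ be the leverage of $t$ within $I_j\cup\{t\}$. Leverages sum to 2, so $Eh_j=2/(|I_j|+1)$. Now $(E_th)^4\le\prod_jE_th_j$, and the four factors are independent.

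(iii) Outside an event of exponentially small probability,
$$
\sum_s(X_s-\bar X)^2\ge\tfrac12\sum_{j\le n/2}(X_{2j}-X_{2j-1})^2\ge cn.
$$
This gives the moment bound. Further, $nY_1Y_2\to X_1X_2$ in probability, and $E(nY_1Y_2)^2\le2$ by exchangeability.

(iv) Let $m$ and $S$ be the mean and centered sum of squares of $X_2,\dots,X_n$. Then
$$
Y_1^2=\frac{n-1}{n}\cdot\frac{w}{w+S},\qquad w=\frac{n-1}n(X_1-m)^2.
$$
Classically, $b_n^{-2}\sum_sX_s^2$ is tight. So, with probability at least $1/2$, both $S\le Cb_n^2$ and $|m|\le Cb_n/\sqrt n$. This proves the first claim. For $\alpha\ge2$, the weak law of large numbers gives $S/b_n^2\to1$ and $m/b_n\to0$ in probability, which proves the second. ∎

Let $\mathbf P=\mathbf I-\mathbf 1\mathbf 1^\top/n$ and $\mathbf A_i=\mathbf Y_i\mathbf Y_i^\top-\mathbf P/(n-1)$. Then $E\mathbf A_i=0$ and
$$
\bar T=\sum_{i\ne j}\langle\mathbf A_i,\mathbf A_j\rangle.\tag{A.1}
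$$
The symmetric matrices with zero trace and zero row sums split into two orthogonal subspaces. The first consists of the matrices $\mathbf P\operatorname{diag}(\mathbf u)\mathbf P$ with $\sum_su_s=0$. The second consists of those with zero diagonal. The corresponding components of $\mathbf A_i$ are
$$
\mathbf A_i'=\frac n{n-2}\mathbf P\operatorname{diag}(\mathbf u_i)\mathbf P,\qquad \mathbf A_i''=\mathbf A_i-\mathbf A_i',\qquad u_{is}=Y_{is}^2-\frac1n.
$$
Thus $\bar T=T_1+T_2$, where
$$
T_1=\frac n{n-2}\sum_{i\ne j}\mathbf u_i^\top\mathbf u_j,\qquad T_2=\sum_{i\ne j}\langle\mathbf A_i'',\mathbf A_j''\rangle.
$$
This is a centered analogue of the decomposition used by Heiny, Hu and Seo (2026).

The matrix $E(\mathbf A_i''\mid X_{it})$ has zero diagonal and zero row sums, and is invariant under permutations fixing $t$. It is therefore zero. It follows that
$$
T_0:=\sum_tE^\circ(\bar T\mid\mathbf Z_t)=\frac{n^2}{(n-1)(n-2)}\sum_t\sum_{i\ne j}\phi(X_{it})\phi(X_{jt}).\tag{A.2}
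$$

**Proposition A1.2.** *(i) If $k\ge4$, then $E\bar T^2\sim\sigma^2$ and $ET_2^2\le Cp^2/n^2$.*

*(ii) If $k\ge3$, then*
$$
ET_2^2\le Cp^3/n^2,\qquad E(\bar T-T_0)^2\le E^\circ(\bar T-T_0)^2+Cp^3/n^2.
$$

*Proof.* (i) The two subspaces are the irreducible representations $(n-1,1)$ and $(n-2,2)$ of the symmetric group, of dimensions $n-1$ and $n(n-3)/2$. By Schur's lemma, the covariance operator of $\mathbf A_i$ acts as a scalar on each. Hence $T_1$ and $T_2$ are orthogonal, and
$$
ET_1^2=\frac{2p(p-1)\theta_1^2}{n-1},\qquad ET_2^2=\frac{4p(p-1)\theta_2^2}{n(n-3)},
$$
where $\theta_1=\frac n{n-2}(n\beta_n-\frac1n)$ and $\theta_2=1-\frac1{n-1}-\theta_1$. Both claims follow.

(ii) Let $f_1,\dots,f_p$ be bounded, centered, identically distributed and 3-wise independent vectors. Since $E\langle f_i,f_j\rangle\|f_{i'}\|^2=0$ for distinct indices,
$$
\begin{aligned}
\sum_{i,j,i',j'\text{ distinct}}E\langle f_i,f_j\rangle\langle f_{i'},f_{j'}\rangle
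&=\sum_{i\ne j}E\langle f_i,f_j\rangle\Big\|\sum_{i'\ne i,j}f_{i'}\Big\|^2\\
&\le\sum_{i\ne j}E\|f_i\|^2\Big\|\sum_{i'\ne i,j}f_{i'}\Big\|^2\le p^3(E\|f_1\|^2)^2.
\end{aligned}\tag{A.3}
$$

Write $\mathbf A_i=\sum_{S\ne\emptyset}\mathbf A_{i,S}$ for the Hoeffding decomposition in the entries of column $i$, and put $w_S=E\|\mathbf A_{i,S}\|^2$. For four distinct columns,
$$
E\langle\mathbf A_{i,S_1},\mathbf A_{j,S_2}\rangle\langle\mathbf A_{i',S_3},\mathbf A_{j',S_4}\rangle=0
$$
unless $S_1=S_2=S_3=S_4$. Indeed, otherwise some row belongs to one, two or three of the sets, and integration over that row gives zero.

Subtracting $T_0$ from (A.1) removes exactly the terms with $S_1=S_2$ a singleton. Terms of the square that involve at most three columns have their $E^\circ$ values. So (A.3) gives
$$
E(\bar T-T_0)^2-E^\circ(\bar T-T_0)^2\le p^3\sum_{|S|\ge2}w_S^2.
$$
The weight $w_S$ depends only on $|S|$, and $\sum_Sw_S\le1$. Sets with $2\le|S|\le n-2$ therefore contribute at most $\binom n2^{-1}$ to the last sum. By Lemma A1.1(i),
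$$
\sum_S|S|w_S=\sum_tE\|\mathbf A_i-E_t\mathbf A_i\|^2\le4.
$$
Hence sets with $|S|\ge n-1$ contribute at most $16/(n-1)^2$. This proves the second inequality.

The same argument applies to $\mathbf A_i''$, whose Hoeffding weights are at most $w_S$ and vanish on singletons. Together with (i), it proves the first inequality. ∎

For $\alpha\ge2$ we approximate $\bar T$ by simpler statistics. Fix $\varepsilon>0$. If $2\le\alpha\le3$, put
$$
\chi(x)=\frac{x^2}{x^2+b_n^2}\mathbf 1\{|x|>\varepsilon b_n\},\qquad 
H=\sum_t\sum_{i\ne j}\bar\chi(X_{it})\bar\chi(X_{jt}),
$$
where $\bar\chi=\chi-E\chi(X)$. By (2.1), $pE\chi(X)\le C_\varepsilon\lambda$.

If $\alpha\ge3$, choose a bounded function $\xi$ with $E\xi(X)=0$, $E\xi(X)^2=1$ and $\rho:=EX\xi(X)\ge1-\varepsilon$. Put
$$
U=\frac1{n^2}\sum_{s\ne t}\kappa_{st},\qquad 
\kappa_{st}=\sum_{i\ne j}\xi(X_{is})\xi(X_{it})\xi(X_{js})\xi(X_{jt}).
$$

**Proposition A1.3.** *Let $\alpha\ge2$ and $k\ge4$, and consider a subsequence on which $\omega\to\omega_0$. Set $H=0$ if $\omega_0=0$, and $U=0$ if $\omega_0=1$. Then*
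$$
\lim_{\varepsilon\downarrow0}\limsup_n\sigma^{-2}E(\bar T-H-U)^2=0.
$$
*In particular, $E^\circ(\bar T-T_0)^2=o(\sigma^2)$ for $2\le\alpha<3$.*

*Proof.* For a centered function $g$ of a column, (A.1) gives
$$
E\Big[\bar T\sum_{i\ne j}g(\mathbf X_i)g(\mathbf X_j)\Big]=2p(p-1)\|E\mathbf A_1g(\mathbf X_1)\|^2.\tag{A.4}
$$
Suppose that $\omega_0>0$. By regular variation, (2.1) and Lemma A1.1(iv), both $E\bar\chi(X)^2$ and $EY_1^2\bar\chi(X_1)$ are asymptotic to $\delta_\varepsilon\beta_n$, where $\delta_\varepsilon\to1$ as $\varepsilon\downarrow0$. Keeping one diagonal entry in (A.4), we get
$$
EH^2\sim2n\lambda^2\delta_\varepsilon^2,\qquad E\bar TH\ge(1+o(1))\,2n\lambda^2\delta_\varepsilon^2.
$$
Suppose that $\omega_0<1$. Keeping the entries $(s,t)$ and $(t,s)$ in (A.4), and using Lemma A1.1(iii), we get
$$
EU^2\sim4p^2/n^2,\qquad E\bar TU\ge(\rho^4+o(1))\,4p^2/n^2.
$$
Also $EHU=0$. Expanding the square and using $E\bar T^2\sim\sigma^2$ proves the first claim.

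For the second, note that $U=0$ when $\alpha<3$. Under $E^\circ$, the statistic $T_0$ is the best $L^2$ approximation to $\bar T$ by a sum of functions of single rows, and $H$ is such a sum. ∎

*Proof of Proposition 2.4.* The sum $B=\sum_{i,t}Y_{it}^4$ has mean $n\lambda$. Its variance is at most $n\lambda$, because the column sums are pairwise independent and lie in $[0,1]$. The claim follows from $|\widehat V^{1/2}-\sigma|\le\sqrt{2/n}\,|B-n\lambda|$. ∎

## A2. Proofs of sufficiency

Under mutual independence $W$ is tight. It is therefore enough to compare expectations of bounded functions $f$ with three bounded derivatives.

**Lemma A2.1.** *Let $F$ be a bounded function of the data matrix. Suppose that, for each $t$, we have $F=F_t+D_t+R_t$ with the following properties.*

- *$F_t$ does not depend on row $t$.*
- *$R_t$ is a sum of bounded terms, each depending on row $t$ through at most two coordinates.*
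- *$D_t=\sum_{i<j}D_{t,ij}+\sum_iD_{t,i}$, where each term depends on row $t$ only through the indicated coordinates.*
- *$|D_{t,ij}|\le Ch_ih_j/\sigma$ and $|D_{t,i}|\le Ch_i\ell_i/\sigma$, for some variables $h_i\in[0,1]$ and $\ell_i\ge0$.*

*Let $e_r$ be the $r$th elementary symmetric polynomial in the $h_i$, and put*
$$
\mathcal E_t=\min\Big(\frac{e_2}\sigma,\frac{e_4}{\sigma^2}\Big)+\frac1{\sigma^2}\Big(e_3+e_2\sum_ih_i\ell_i+\sum_{i\ne j}h_ih_j\ell_i\ell_j\Big).
$$
*If $k\ge4$, or if $k=3$ and all $R_t$ vanish, then*
$$
|Ef(F)-E^\circ f(F)|\le Cn\sup E\big[\mathcal E_t+|R_t|\,\psi(|D_t|+|R_t|)\big].
$$
*The supremum is over $t$ and over admissible matrices.*

*Proof.* Replace the rows one at a time by rows with independent coordinates. All intermediate matrices are admissible. Condition on the rows other than $t$. Taylor's formula gives
$$
f(F)=f(F_t+D_t)+f'(F_t)R_t+f''(F_t)\big(D_tR_t+\tfrac12R_t^2\big)+O\big(|R_t|\psi(|D_t|+|R_t|)\big).
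$$
The second and third terms are sums of functions of at most four coordinates of row $t$. For $k\ge4$, the replacement does not change their conditional expectations.

Put $g(x)=f(F_t+x)-f(F_t)$. Then $|g(x)|\le C|x|$ and $|g(x+y)-g(x)-g(y)|\le C|xy|$. Consequently,
$$
\Big|g\Big(\sum_mx_m\Big)-\sum_mg(x_m)\Big|\le C\min\Big(\sum_m|x_m|,\ \sum_{m\ne m'}|x_mx_{m'}|\Big).
$$
First separate the two sums in $D_t$, and then apply this inequality to each. The sum of $h_ih_jh_{i'}h_{j'}$ over distinct pairs $\{i,j\}\ne\{i',j'\}$ is at most $6e_3+6e_4$. Hence
$$
g(D_t)=\sum_{i<j}g(D_{t,ij})+\sum_ig(D_{t,i})+O(\mathcal E_t).
$$
The replacement does not change the conditional expectations of these two sums. Summing the errors over $t$ completes the proof. ∎

In each application, $h_i$ is a fixed function of column $i$. Put $\tau=pEh_1$. Then $Ee_r\le\tau^r$ for $r\le k$. By Newton's inequality $e_2e_4\le e_3^2$, the minimum in $\mathcal E_t$ is at most $e_3/\sigma^{3/2}$. Therefore
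$$
E\min\Big(\frac{e_2}\sigma,\frac{e_4}{\sigma^2}\Big)+\frac{Ee_3}{\sigma^2}\le
\begin{cases}\tau^3(\sigma^{-3/2}+\sigma^{-2}),&k\ge3,\\ (\tau^3+\tau^4)\sigma^{-2},&k\ge4.\end{cases}\tag{A.5}
$$

**Lemma A2.2.** *Let $k\in\{5,6\}$ and $\lambda\ge c$. Let $y_1,\dots,y_p\in[0,1]$ be identically distributed and $k$-wise independent, with $pEy_1\le C\lambda$. Put $G=\sum_{i\ne j}(y_i-Ey_1)(y_j-Ey_1)$. Then*
$$
nE|G/\sigma|^{k/2}\le\begin{cases}C(\lambda/\sqrt n)^{1/2},&k=5,\\ Cn^{-1/2},&k=6.\end{cases}
$$

*Proof.* Write $G=\zeta^2-B$, where $\zeta=\sum_i(y_i-Ey_1)$ and $B=\sum_i(y_i-Ey_1)^2$. Expanding the powers gives $EB^3\le C\lambda^3$ and $E\zeta^4+|E\zeta^5|\le C\lambda^2$.

If $k=6$, it also gives $E\zeta^6\le C\lambda^3$. If $k=5$, the bound $\zeta\ge-C\lambda$ gives
$$
E|\zeta|^5=E\zeta^5+2E\zeta_-^5\le C\lambda^2+C\lambda E\zeta^4\le C\lambda^3.
$$
In both cases $E|G|^{k/2}\le C\lambda^3$. Now use $\sigma^2\ge n\lambda^2$. ∎

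By passing to subsequences, we may assume that $\omega\to\omega_0$, and that either $\lambda\to0$ or $\lambda\ge c$.

**Proof of Theorem 2.2(i) for $\alpha\ge2$.** By Proposition A1.3, it suffices to treat $F=(H+U)/\sigma$ for fixed $\varepsilon$. The parts of $F$ that depend on row $t$ are
$$
H_t=\frac1\sigma\sum_{i\ne j}\bar\chi(X_{it})\bar\chi(X_{jt}),\qquad U_t=\frac2{n^2\sigma}\sum_{s\ne t}\kappa_{st}.
$$
We take $H_t=0$ if $\omega_0=0$, and $U_t=0$ if $\omega_0=1$.

Given row $t$, the $\kappa_{st}$ are independent and centered, with variances at most $Cp^2$. Rosenthal's inequality and $\sigma\ge p/n$ give
$$
nE|U_t|^3\le C\Big(n^{-1/2}+\frac{\max_sE|\kappa_{st}|^3}{np^3}\Big).
$$
Since $|\kappa_{st}|\le Cp^2$, we have $E|\kappa_{st}|^3\le Cp^4$ for $k\ge4$. Also $|\kappa_{st}|\le(\sum_i\xi(X_{is})\xi(X_{it}))^2+Cp$, so $E|\kappa_{st}|^3\le Cp^3$ for $k=6$. When $\omega_0<1$, both (C4) and (C5) give $p=o(n)$. Hence $nE|U_t|^3\to0$ in all cases.

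Suppose that $\lambda\to0$ or $\omega_0=0$. Apply Lemma A2.1 with $D_t=H_t$, $R_t=U_t$ and $\ell_i=0$. Take $h_i=|\bar\chi(X_{it})|$, or $h_i=0$ if $\omega_0=0$. Since $\tau\le C\lambda$, (A.5) gives $nE\mathcal E_t\to0$. We have $nEH_t^2\le C$ and $\psi(x)\le|x|^{4/3}$, so Hölder's inequality gives
$$
nE|U_t|\psi(|H_t|+|U_t|)\le CnE|U_t|^3+C(nE|U_t|^3)^{1/3}(nEH_t^2)^{2/3}\to0.
$$

Suppose instead that $\lambda\ge c$ and $\omega_0>0$. Then either $k=6$, or $k=5$ and $\lambda=o(\sqrt n)$. Take $D_t=0$, $h_i=0$ and $R_t=H_t+U_t$. We have
$$
|R_t|\psi(R_t)\le C(|H_t|^{k/2}+|U_t|^3),
$$
and Lemma A2.2 completes the proof. ∎

**Proof of Theorems 2.2(i) and 2.3(i) for $\alpha<2$.** Here $\lambda\asymp p/n$ and $\sigma^2\asymp n\lambda^2$. By Proposition A1.2, $T_2/\sigma\to0$ in $L^2$ if $k\ge4$, and also if $k=3$ and $p=o(n)$. It remains to treat $F=T_1/\sigma$.

Fix $t$. Let $\mathbf V_i$ and $\eta_i$ be as in Lemma A1.1(i) for column $i$. In the coordinates $s\ne t$, define
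$$
\mathbf v_i=\Big(V_{is}^2-\frac1{n-1}\Big)_s,\qquad 
\mathbf d_i=-\frac{nY_{it}^2}{n-1}\mathbf v_i-\frac{2\eta_iY_{it}}{n-1}\mathbf V_i.
$$
By that lemma, $\mathbf v_i+\mathbf d_i$ is the centered version of $(Y_{is}^2)_{s\ne t}$. Hence
$$
\sum_{i\ne j}\mathbf u_i^\top\mathbf u_j=\sum_{i\ne j}\mathbf v_i^\top\mathbf v_j+\frac n{n-1}G+Q+2\sum_iL_i,\tag{A.6}
$$
where
$$
G=\sum_{i\ne j}u_{it}u_{jt},\qquad Q=\sum_{i\ne j}\mathbf d_i^\top\mathbf d_j,\qquad L_i=\mathbf d_i^\top\mathbf s_i,\qquad \mathbf s_i=\sum_{j\ne i}\mathbf v_j.
$$
The first sum on the right of (A.6) does not depend on row $t$. The term $L_i$ depends on that row only through $X_{it}$. Put
$$
h_i=Y_{it}^2+1/n,\qquad m_i=E_th_i,\qquad \ell_i=|\mathbf v_i^\top\mathbf s_i|+|\mathbf V_i^\top\mathbf s_i|.
$$
Then $|u_{it}|+\|\mathbf d_i\|\le Ch_i$ and $|L_i|\le Ch_i\ell_i$. The variable $\ell_i$ does not depend on row $t$, and $\|m_i\|_4\le C/n$ by Lemma A1.1(ii).

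The coordinates of $\mathbf v_j$ are exchangeable and sum to zero, and $\|\mathbf v_j\|\le1$. So $\mathbf v_j$ is centered, with covariance at most $\mathbf I/(n-2)$. Expanding the powers, we obtain
$$
E(\ell_i^2\mid\mathbf X_i)\le C\lambda\quad(k\ge3),\qquad 
E(\ell_i^4\mid\mathbf X_i)\le C(\lambda+\lambda^2)\quad(k\ge5).\tag{A.7}
$$

*The case $\lambda\to0$.* In Lemma A2.1, put all terms of (A.6) that depend on row $t$ into $D_t$, and take $R_t=0$. Let $M=\sum_im_i$ and $J=\sum_im_i\ell_i$. Minkowski's inequality and (A.7) give $\|M\|_4\le C\lambda$ and $\|J\|_2\le C\lambda^{3/2}$. By 3-wise independence within row $t$,
$$
E\Big(e_2\sum_ih_i\ell_i+\sum_{i\ne j}h_ih_j\ell_i\ell_j\Big)\le E\{(M+M^2)J+J^2\}\le C\lambda^{5/2}.
$$
Since $\tau=2p/n$, (A.5) now gives
$$
nE\mathcal E_t\le\begin{cases}C(\lambda^{1/2}+n^{1/4}\lambda^{3/2}),&k=3,\\ C\lambda^{1/2},&k\ge4.\end{cases}
$$
The second bound tends to zero. So does the first if $p=o(n^{5/6})$.

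*The case $\lambda\ge c$.* Now either $k=6$, or $k=5$ and $\lambda=o(\sqrt n)$. Apply Lemma A2.1 with $D_t=0$, $\mathcal E_t=0$ and $R_t=F-E_tF$. We bound the contributions of $G$, $Q$ and $L=\sum_iL_i$ separately, using $|x|\psi(x)\le|x|^q$ for $2\le q\le3$.

Lemma A2.2 with $y_i=Y_{it}^2$ gives $nE|G/\sigma|^{k/2}\to0$.

The coordinates of $\mathbf d_i$ are exchangeable and sum to zero. Therefore
$$
EQ^2=\frac{2p(p-1)(E\|\mathbf d_1\|^2)^2}{n-2}\le\frac{C\lambda^2}n,
$$
and $nE(Q/\sigma)^2\to0$. By Jensen's inequality, both conclusions persist after subtracting $E_tG$ and $E_tQ$.

Given the other rows, the $L_i$ are 4-wise independent. By (A.7),
$$
E(L-E_tL)^4\le CE\Big(\sum_im_i\ell_i^2\Big)^2+CE\sum_im_i\ell_i^4\le C\lambda^4.
$$
Hence $nE|(L-E_tL)/\sigma|^3\le Cn^{-1/2}$. Altogether, $nE|R_t|\psi(R_t)\to0$. ∎

**Proof of Theorem 2.3(i) for $2\le\alpha<3$.** Since $\gamma<3-\alpha$, we have $p^3/n^2=o(\sigma^2)$. Propositions A1.2(ii) and A1.3 reduce the problem to $T_0/\sigma$.

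In this proof, $\lesssim$ means inequality up to a factor $n^{o(1)}$. Put $x_0=p^{2/\alpha}/n$, so that $1/n\le x_0\le n^{-c}$ and $\lambda=x_0^{\alpha/2}n^{o(1)}$. The three quantities
$$
\frac{nx_0^3}{\sigma^{3/2}},\qquad\frac{nx_0^3}{\sigma^2},\qquad\frac{n\lambda x_0^2}{\sigma^2}\tag{A.8}
$$
are $O(n^{-c})$. For the first, this is the condition $\gamma<\alpha(11-3\alpha)/\{6(4-\alpha)\}$. The other two equal $x_0^{3-\alpha}n^{o(1)}$ and $x_0^{2-\alpha/2}n^{o(1)}$.

Jensen's inequality gives
$$
pE\varphi(X)^{\alpha/2}\le pE|Y_1|^\alpha\lesssim x_0^{\alpha/2}.\tag{A.9}
$$
The last step is immediate for $\alpha=2$. For $\alpha>2$, use Lemma A1.1(iii) with $q\uparrow\alpha$.

Fix a row $t$. Let $\phi_i'$ and $\phi_i''$ be the centered versions of $\varphi\mathbf 1\{\varphi>x_0\}$ and $\varphi\mathbf 1\{\varphi\le x_0\}$, evaluated at $X_{it}$. Then
$$
pE|\phi_1'|\lesssim x_0,\qquad pE(\phi_1')^2\le\lambda,\qquad pE(\phi_1'')^2\lesssim x_0^2,\qquad|\phi_i''|\le x_0.
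$$
Apply Lemma A2.1 to the statistic obtained from $T_0/\sigma$ by replacing $\phi$ with $\phi'$. Take $h_i=|\phi_i'|$ and $\ell_i=R_t=0$. By (A.5) and (A.8), $nE\mathcal E_t\to0$.

It remains to show that $\sum_t\Gamma_t/\sigma\to0$ in probability, where
$$
\Gamma_t=\zeta^2-\sum_i(\phi_i'')^2+2\sum_i\phi_i'(\zeta-\phi_i''),\qquad \zeta=\sum_i\phi_i''.
$$
The $\Gamma_t$ are i.i.d. and centered. By truncation at $\sigma$, it suffices to prove that $nE\psi(\Gamma_t/\sigma)\to0$.

Split the range $[0,x_0]$ of $\varphi$ into $O(\log n)$ dyadic intervals $(x/2,x]$ and one last interval $[0,x]$ with $1/(2n)<x\le1/n$. By (A.9), the expected number of coordinates in the interval with right endpoint $x$ is at most some $\mu_x\ge1$ with $\mu_x\lesssim(x_0/x)^{\alpha/2}$. This includes the last interval, since $(nx_0)^{\alpha/2}=p$.

The corresponding centered sum $\zeta_x$ satisfies $\zeta_x\ge-x\mu_x$, $E\zeta_x^2\le x^2\mu_x$ and $E\zeta_x^3\le x^3\mu_x$. As $\alpha<3$, it follows that
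$$
E|\zeta_x|^3\le E\zeta_x^3+2x\mu_xE\zeta_x^2\le3x^3\mu_x^2\lesssim x_0^3.
$$
Summing over the intervals gives $E|\zeta|^3\lesssim x_0^3$. Pairwise independence also gives $\|\sum_i(\phi_i'')^2\|_2\lesssim x_0^2$.

Put $B=\sum_i(\phi_i')^2(\zeta-\phi_i'')^2$. By 3-wise independence, $EB\lesssim\lambda x_0^2$. The square of the last sum in $\Gamma_t$ is at most $B+2e_2(|\zeta|+x_0)^2$. So, for every $\delta\in(0,1)$,
$$
|\Gamma_t|\le2B^{1/2}+C_\delta\Big(\zeta^2+x_0^2+\sum_i(\phi_i'')^2\Big)+\delta e_2.
$$
Use $\psi(x)\le x^2$ for the first term and $\psi(x)\le|x|^{3/2}$ for the second. By (A.8), their contributions to $nE\psi(\Gamma_t/\sigma)$ tend to zero. For the third,
$$
nE\psi(\delta e_2/\sigma)\le\delta\,nE\Big(\sigma^{-2}\sum_{i<j}h_i^2h_j^2+C\mathcal E_t\Big)\le C\delta.
$$
Letting $\delta\downarrow0$ completes the proof. ∎

## A3. Proofs of sharpness

We use two families of populations.

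*Marked populations.* Choose a level $b$, and put $\pi=P(|X|>b)$ and $\mu=p\pi$. Draw $K\in\{0,\dots,p\}$, and mark a uniformly chosen set of $K$ coordinates. Given the marks, draw the coordinates independently. Marked ones have the law of $X$ given $|X|>b$, and the others have its law given $|X|\le b$.

If $K$ has the same first $k$ moments as $\operatorname{Bin}(p,\pi)$, then any $j\le k$ given coordinates are all marked with probability $\pi^j$. The population is then $k$-wise independent with marginal $X$. This reduction to a moment problem is standard; see Benjamini, Gurel-Gurevich and Peled (2012).

**Lemma A3.1.** *Let $k\le5$, $p\to\infty$ and $\pi\to0$. Put $\zeta(z)=(z-\mu)/(1\vee\sqrt\mu)$. There is $c_0>0$ with the following property for large $n$. If a positive measure $\nu$ on $\{0,\dots,p\}$ satisfies*
$$
\Big|\int\zeta^j\,d\nu\Big|\le c_0(1\wedge\mu)^k,\qquad0\le j\le k,
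$$
*then some probability law dominates $\nu+\frac12\operatorname{Bin}(p,\pi)$ and has the same first $k$ moments as $\operatorname{Bin}(p,\pi)$.*

*Proof.* Let $K$ be binomial. For all real $a_0,\dots,a_k$,
$$
E\Big|\sum_{j\le k}a_j\zeta(K)^j\Big|\ge2c_0(1\wedge\mu)^k\sum_{j\le k}|a_j|.
$$
For $\mu\le1$, this follows by interpolation at $0,\dots,k$, since each of these points has probability at least $c\mu^k$. For $\mu\ge1$, it follows by compactness and Fatou's lemma. Indeed, every subsequential limit of $\zeta(K)$ is normal or standardized Poisson, and no nonzero polynomial vanishes on the support of such a law.

Thus integration against $\nu$ has norm at most $1/2$ on the polynomials of degree at most $k$, viewed as a subspace of $L^1(\operatorname{Bin}(p,\pi))$. By the Hahn–Banach theorem, it is represented by a function $g$ with $|g|\le1/2$. The law $(1-g)\operatorname{Bin}(p,\pi)+\nu$ has the required properties. ∎

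*Seeded populations.* Let $\alpha>2$ and $k\in\{3,5\}$. The BCH construction of Alon, Babai and Itai (1986) gives $k$-wise independent uniform signs $\epsilon_1,\dots,\epsilon_p$ as functions of a seed that is uniform on a set of size $N\asymp p^{(k-1)/2}$.

Given the seed, draw the coordinates independently. Use the upper half of the quantiles of $X$ if $\epsilon_i=1$, and the lower half otherwise. The population is $k$-wise independent with marginal $X$. The conditional means are $\pm m$ for some $m>0$.

In both families we condition on events under which the columns remain pairwise independent and identically distributed. For such an event $\mathcal B$, (A.1) gives
$$
E(\bar T\mid\mathcal B)=p(p-1)\|E(\mathbf A_1\mid\mathcal B)\|^2.\tag{A.10}
$$
In particular, let $\mathcal B_r$ be the event that the seeds agree within each of $r$ given disjoint pairs of rows. Within one column, this conditions on an event of probability $2^{-r}$. By Lemma A1.1(iii), the $2r$ corresponding entries of $E(\mathbf A_1\mid\mathcal B_r)$ are asymptotic to $m^2/n$. So, for fixed $r$ and large $n$,
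$$
E(\bar T\mid\mathcal B_r)\ge m^4r\,p^2/n^2.\tag{A.11}
$$

**Lemma A3.2.** *Let $k\ge4$. Consider either $n$ independent events of equal probability, one for each row, or the $\binom n2$ events that two seeds agree. Suppose that the expected number $\theta$ of events that occur is bounded.*

*Suppose also that there is $c_1>0$ such that, for each fixed $r$ and large $n$, the conditional mean of $W$ given any $r$ of these events on disjoint sets of rows is at least $c_1r/\sqrt\theta$.*

*Then $W$ does not converge in law to $N(0,1)$. If $\theta\to0$, the hypothesis is needed only for $r=1$.*

*Proof.* Suppose that the CLT holds. Since $EW^2\to1$, the variables $W^2$ are uniformly integrable. Let $N_r$ count the ordered $r$-tuples of events that occur and involve disjoint sets of rows. Then
$$
EN_r\sim\theta^r,\qquad EWN_r\ge c_1r\theta^{-1/2}EN_r.
$$
Pass to a subsequence on which $\theta\to\theta_0$.

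The events are pairwise independent, so $EN_1^2\le\theta+\theta^2$. If $\theta_0=0$, then
$$
c_1\le\theta^{-1/2}EWN_1\le(1+\theta)^{1/2}\|W\mathbf 1\{N_1>0\}\|_2\to0,
$$
a contradiction.

If $\theta_0>0$, the moments of $N_1$ converge to those of $\operatorname{Poisson}(\theta_0)$, by the classical binomial and birthday calculations. Since $N_r\le N_1^r$, we get $\limsup_n\|N_r\|_2\le(Cr)^r$. Put $x=c_1r/(2\sqrt{\theta_0})$ in
$$
EWN_r\le xEN_r+\|W\mathbf 1\{W>x\}\|_2\|N_r\|_2,
$$
and let $n\to\infty$. This gives
$$
\tfrac12c_1r\theta_0^{r-1/2}\le Ce^{-x^2/5}(Cr)^r,
$$
which is false for large $r$. ∎

**Proof of Theorem 2.2(ii).** Along a subsequence, one of the following three cases holds.

*Case 1: $1-\omega\ge c$ and $p\ge cn$.* Then $\alpha\ge3$ and $\sigma\asymp p/n$. Use the 5-wise independent seeded population. We have $\theta=\binom n2/N\asymp n^2/p^2$. By (A.11), $E(W\mid\mathcal B_r)\ge crp/n$. Lemma A3.2 applies, and this settles both $k=4$ and $k=5$.

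In the other two cases $\omega\ge c$, so $\alpha\le3$. Use a marked population with $b=b_n$. Then $\pi\le C/n$, $\mu\asymp\lambda$ and $\sigma\asymp\sqrt n\,\mu$. By Lemma A1.1(iv), $\varphi\ge c$ on marked values.

*Case 2: $k=4$, $\omega\ge c$ and $\lambda\ge c$.* Apply Lemma A3.1 with $\nu=q\delta_p$ and $q=c\mu^2/p^4$, for a small constant $c$. Attach to each row the event that its count $K$ comes from the mixture component $\nu$. Then $\theta=nq\to0$. On this event every coordinate of the row is marked. By (A.10), the conditional mean of $W$ is at least $cp^2/\sigma\asymp\theta^{-1/2}$. Lemma A3.2 applies.

*Case 3: $k=5$, $\omega\ge c$ and $\lambda\ge c\sqrt n$.* Put $z=\lceil2\mu\rceil$ and
$$
\nu=q\Big\{\delta_0+\Big(\frac\mu{z-\mu}\Big)^5\delta_z\Big\},\qquad q=c/\mu^2.
$$
Then $\int\zeta^5d\nu=0$, and the lower moments are at most $Cq\mu^2$ in absolute value. So Lemma A3.1 applies for small $c$.

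Attach to each row the event that $K$ comes from the component $q\delta_0$. Then $\theta=nq$ is bounded. Given $r$ such events, the corresponding rows have no marks. For each such row $t$, the conditional mean of $Y_{1t}^2$ is at most
$$
\frac{E(Y_1^2;|X_1|\le b_n)}{(1-\pi)^r}\le\frac{1/n-c\pi}{(1-\pi)^r}\le\frac1n-\frac{c\pi}2
$$
for large $n$. By (A.10), the conditional mean of $W$ is at least $cr\mu^2/\sigma\asymp r\theta^{-1/2}$. Lemma A3.2 applies again. ∎

**Proof of Theorem 2.3(ii) and (iii).** We give two constructions in which $W$ is not tight, and then check that all cases are covered.

*Step 1: $k=3$, $\alpha>2$ and $(3-\alpha)_+<\gamma\le3/2$.* Use the 3-wise independent seeded population. Put $s_n=p^{3/2}/n$, so that $\sigma=o(s_n)$.

We have $E(\phi(X_{it})\mid\epsilon_i)=\delta\epsilon_i$ with $|\delta|\le1/n$. Applying (A.3) to the signs in (A.2) gives $ET_0^2\le C(\sigma^2+np^3\delta^4)$. With Proposition A1.2(ii), this yields $\|\bar T\|_2\le Cs_n$.

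Let $N_1$ count the pairs of equal seeds. Put $\theta=\binom n2/N$ and $\Xi=(N_1-\theta)/\sqrt\theta$. Here $\theta\to\infty$. In the expansion of $E(N_1-\theta)^4$, a term vanishes if some row occurs only once. Counting the remaining terms gives
$$
E\Xi^4\le C\theta^{-2}\Big(\frac{n^2}N+\frac{n^4}{N^2}\Big)\le C.
$$
By (A.11),
$$
E\bar T\Xi=\sqrt\theta\,E(\bar T\mid\mathcal B_1)\ge cs_n.
$$
Hölder's inequality now gives $\|\bar T/s_n\|_{4/3}\ge c$. Since $\bar T/s_n$ is bounded in $L^2$, it cannot tend to zero in probability. Hence $W$ is not tight.

*Step 2: $k\in\{2,3\}$, $\alpha<3$, $\gamma_0<\gamma\le1$ and*
$$
\frac2k-2+\frac{a-1}2+\frac{\gamma(4-a)}a>0.\tag{A.12}
$$
For $k=3$, condition (A.12) means $\gamma>a(11-3a)/\{6(4-a)\}$. For $k=2$, it follows from $\gamma>\gamma_0=(a-1)/2$.

Use a marked population. Take the smallest level $b$ for which $\pi\le1/(n\vee p)$ if $\alpha\le2$, or for which $\pi\le1/p$ if $\alpha>2$. By regular variation, $\pi$ is asymptotic to this bound. Also $\mu\le1$.

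Put $d=E(Y_1^2\mid|X_1|>b)$ and $K_0=\lfloor cn^{1/k}\mu\rfloor$. Lemma A1.1(iv) gives $\mu d\ge n^{2\gamma/a-1-o(1)}$. Since $\sigma=n^{\gamma-(a-1)/2+o(1)}\to\infty$, condition (A.12) yields
$$
(K_0d)^2/\sigma\to\infty,\qquad K_0d\to\infty,\qquad nd\to\infty.\tag{A.13}
$$
Also $2K_0\le p$ for large $n$, because $\gamma>1/2$. For small $c$, Lemma A3.1 applies to $\nu=(\delta_{K_0}+\delta_{2K_0})/n$. In the resulting population, each of the counts $0$, $K_0$ and $2K_0$ has probability at least $1/n$.

Let $z$ be one of these three counts, and let $M_z$ be the number of rows with $z$ marks. By symmetry and the Cauchy–Schwarz inequality,
$$
P(|W|>x\mid\text{row 1 has }z\text{ marks})=\frac{E(M_z;|W|>x)}{EM_z}\le\{2P(|W|>x)\}^{1/2}.\tag{A.14}
$$
The coordinates are exchangeable, so we may also prescribe the positions of these marks.

Fix disjoint sets $I,J$ of $K_0$ coordinates each. Draw rows $2,\dots,n$ from the population. For each entry of row 1, draw independently one marked and one unmarked value. Let $\bar T^S$ be the statistic when the marked values are used exactly on $S$. Let $\Delta_i$ be the change in $\mathbf A_i$ caused by marking entry $i$. By (A.1),
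$$
\bar T^{I\cup J}-\bar T^I-\bar T^J+\bar T^\emptyset=2\Big\langle\sum_{i\in I}\Delta_i,\sum_{j\in J}\Delta_j\Big\rangle.\tag{A.15}
$$
The $\Delta_i$ are pairwise independent and identically distributed. Their $(1,1)$ entries give $\|E\Delta_i\|\ge d-2/n\ge d/2$, and Lemma A1.1(i) gives $E\|\Delta_i\|^2\le Cd$. Each sum in (A.15) therefore equals $K_0E\Delta_1$ plus an error of norm $O_P(\sqrt{K_0d})$.

By (A.13), the right side of (A.15), divided by $\sigma$, tends to infinity in probability. If $W$ were tight, (A.14) would make all four terms on the left $O_P(\sigma)$. Hence $W$ is not tight.

*Step 3: conclusion.* For (ii), suppose first that $\alpha\le2$. Step 2 covers $5/6<\gamma\le1$. For $\gamma>1$, condition (C4) fails and Theorem 2.2(ii) applies.

Suppose next that $\alpha>2$. Condition (C4) fails for $\gamma>3/2$, and Step 1 covers $(3-\alpha)_+<\gamma\le3/2$. In the remaining case, $\gamma_3<\gamma\le3-\alpha$. Then (A.12) holds with $k=3$, and Step 2 applies.

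For (iii), use (ii) when $\gamma>\gamma_3$. When $\gamma_0<\gamma\le\gamma_3$, use Step 2 with $k=2$. ∎
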